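\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}

\begin{document}

\begin{frontmatter}
\title{A short proof of the inheritance theorem for the conjugate
discrete-time algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Substituting a conjugate discrete-time algebraic Riccati equation into itself
gives a standard discrete-time algebraic Riccati equation. Chiang and Fan showed
that the two equations share their maximal solution, provided that the
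transformed coefficients are defined, some Hermitian matrix yields a stable
closed loop, and the conjugate equation has a subsolution $X$ with
$R+B^H\ol{X}B>0$. We give a short, self-contained proof under the same
assumptions, including the existence of the solution and its maximality among
all Hermitian solutions. The solutions of the transformed equation are treated
as two-cycles of the conjugate Riccati operator, and one decreasing sequence
stays above all of them. No existence theorem for either equation, and no
stability property of the iterates, is required.
\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation \sep inheritance property
\sep maximal solution \sep order preserving operator \sep antilinear system
\MSC 15A24 \sep 39B42 \sep 93A99
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The subject of this paper is the conjugate discrete-time algebraic Riccati
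equation (CDARE)
\begin{equation}\label{cdare}
X=\cR(X):=A^H\ol{X}A-A^H\ol{X}B\,R_X^{-1}B^H\ol{X}A+H,
\qquad R_X:=R+B^H\ol{X}B,
\end{equation}
with $A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$,
$R\in\mathbb{H}_m$ and $H\in\mathbb{H}_n$. We write $\mathbb{H}_\ell$ for the
real space of Hermitian matrices of order $\ell$, and a bar for entrywise
conjugation. Solutions are sought in
$\dom(\cR):=\{X\in\mathbb{H}_n\mid\det R_X\neq0\}$. The weights $R$ and $H$ may
be indefinite.

For Hermitian matrices, $M\geq N$ (resp.\ $M>N$) means that $M-N$ is positive
semidefinite (resp.\ definite). An element $X_M$ of a subset of $\mathbb{H}_n$
is its \emph{maximal element} if $X_M\geq X$ for every $X$ in the subset. The
\emph{maximal solution} of an equation is the maximal element of the set of all
its Hermitian solutions. The symbols $\sigma(\cdot)$ and $\rho(\cdot)$ stand for
spectrum and spectral radius.

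Equation \eqref{cdare} comes from minimizing
$\sum_{k\geq0}(x_k^HHx_k+u_k^HRu_k)$ along the antilinear system
$x_{k+1}=\ol{Ax_k+Bu_k}$; see \cite{wqls16,z17}. The feedback gain and the
closed-loop matrices attached to $X\in\dom(\cR)$ are
\[
F_X:=R_X^{-1}B^H\ol{X}A,\qquad T_X:=A-BF_X,\qquad \wh{T}_X:=\ol{T_X}\,T_X .
\]

Two steps of an antilinear system form one step of a linear system.
Accordingly, when
\begin{equation}\label{a1}
\det R_H\neq0,
\end{equation}
one associates with \eqref{cdare} the discrete-time algebraic Riccati equation
(DARE)
\begin{equation}\label{dare}
X=\hR(X):=\wh{A}^HX\wh{A}-\wh{A}^HX\wh{B}\,\wh{R}_X^{-1}\wh{B}^HX\wh{A}+\wh{H},
\qquad \wh{R}_X:=\wh{R}+\wh{B}^HX\wh{B},
\end{equation}
posed on $\dom(\hR):=\{X\in\mathbb{H}_n\mid\det\wh{R}_X\neq0\}$, where
\begin{equation}\label{coeff}
\wh{A}=\ol{A}(A-BF_H),\quad
\wh{B}=\begin{bmatrix}\ol{B}&\ol{A}B\end{bmatrix},\quad
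\wh{R}=\ol{R}\oplus R_H,\quad \wh{H}=\cR(H).
\end{equation}

Under definiteness assumptions, Lin and Chiang \cite{lc18} and Zhou
\cite[Theorem~4]{z17} showed that \eqref{cdare} and \eqref{dare} have the same
unique positive definite solution. Zhou also noted a quick argument for
stabilizable systems with $R>0$ and $H>0$: both solutions give the optimal cost
of one control problem \cite[Remark~3]{z17}. For indefinite weights, Fan and
Chiang \cite{fc23} constructed the maximal solution of the CDARE under the
assumptions
\begin{equation}\label{ma}
\mathbb{T}\neq\emptyset\quad\text{and}\quad\cR_\leq\cap\bP\neq\emptyset,
\end{equation}
where
\begin{gather*}
\mathbb{T}:=\{X\in\dom(\cR)\mid\rho(\wh{T}_X)<1\},\qquad
\bP:=\{X\in\mathbb{H}_n\mid R_X>0\},\\
\cR_\leq:=\{X\in\dom(\cR)\mid X\leq\cR(X)\}.
\end{gather*}
The inheritance theorem of Chiang and Fan \cite[Theorem~3.1]{cf22} states that,
under \eqref{a1} and \eqref{ma} and with $R$ nonsingular, the two equations have
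a common maximal solution. Other extremal solutions are studied in \cite{c24}.

The proof in \cite{cf22}, the only one we know in this generality, runs one
iteration for each equation. It imports the existence theorem of \cite{fc23},
and it uses a counterpart for the DARE that is stated without proof. It then
transfers stabilizing feedbacks and admissible initial matrices from one
equation to the other, so that the iterations can be started at the same point
\cite[Lemmas~2.2 and~2.3, Remark~2.1, Proposition~3.1]{cf22}.

We avoid all of these steps by looking at pairs $Y,Z\in\bP$ with
\begin{equation}\label{pair}
Y\leq\cR(Z),\qquad Z\leq\cR(Y).
\end{equation}
Under \eqref{a1} and \eqref{ma}, every solution of either equation belongs to
such a pair, and the common upper bounds of all pairs form a set that $\cR$ maps
into itself. A fixed point of $\cR$ in that set is therefore maximal for both
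equations at once.

The tools are classical. Completion of squares, monotonicity of Riccati
operators and the Popov function argument behind Lemma~\ref{lem:sign} belong to
the standard theory of the DARE; see, e.g., \cite{lr95,ss98}. Iterating
downwards from the solution of a Stein equation, which bounds the subsolutions,
is the method of \cite{c21,fc23}. The inequalities \eqref{pair} describe
subsolutions of period two, and maximal solutions of periodic Riccati equations
are treated in \cite{ch16}. The conclusion also resembles the square rule of
fixed-point calculus \cite{b02}, by which a monotone map of a complete lattice
and its square have the same extremal fixed points. That rule does not apply
here, because $\mathbb{H}_n$ is not a lattice for $n\geq2$. Our contribution is
the observation that, when the decreasing iteration is compared with the pairs
\eqref{pair}, existence and inheritance follow from a single order argument.
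None of the cited results is used in the proofs.

Section~\ref{sec:prelim} derives three lemmas from completion of squares.
Section~\ref{sec:inheri} contains the order argument and the inheritance theorem,
followed by a consequence for the closed-loop matrices. Section~\ref{sec:cr}
closes the paper.

\section{Preliminaries}\label{sec:prelim}

Let $\cR_=$ and $\hR_=$ be the sets of Hermitian solutions of \eqref{cdare} and
\eqref{dare}. Whenever the DARE is mentioned we assume \eqref{a1}, and we put
\begin{gather*}
\hR_\leq:=\{X\in\dom(\hR)\mid X\leq\hR(X)\},\qquad
\hP:=\{X\in\mathbb{H}_n\mid\wh{R}_X>0\},\\
\wh{F}_X:=\wh{R}_X^{-1}\wh{B}^HX\wh{A},\qquad
\wh{T}^D_X:=\wh{A}-\wh{B}\wh{F}_X .
\end{gather*}
Abbreviate $M[x]:=x^HMx$. For $X\in\dom(\cR)$ and $X\in\dom(\hR)$, respectively,
and for all vectors $x,u,w$ of the appropriate sizes,
\begin{subequations}
\begin{align}
H[x]+R[u]+\ol{X}[Ax+Bu]&=\cR(X)[x]+R_X[u+F_Xx],\label{cs}\\
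\wh{H}[x]+\wh{R}[w]+X[\wh{A}x+\wh{B}w]&=\hR(X)[x]+\wh{R}_X[w+\wh{F}_Xx].
\label{hcs}
\end{align}
\end{subequations}
Indeed, both sides of \eqref{cs} expand to
$(H+A^H\ol{X}A)[x]+2\,\mathrm{Re}(u^HB^H\ol{X}Ax)+R_X[u]$, and \eqref{hcs} is
checked in the same way.

The first lemma compares $\cR$ with the order preserving affine operators
\[
\cL_F(X):=H+F^HRF+(A-BF)^H\ol{X}(A-BF),\qquad F\in\mathbb{C}^{m\times n}.
\]

\begin{Lemma}\label{lem:mono}
Let $Y\in\bP$. Then $\cR(Y)\leq\cL_F(Y)$ for every $F$. If $X\geq Y$, then
$X\in\bP$ and $\cR(X)\geq\cR(Y)$.
\end{Lemma}
\begin{proof}
The first claim is \eqref{cs} at $Y$ with $u=-Fx$, and equality holds for
$F=F_Y$. If $X\geq Y$, then $\ol{X}\geq\ol{Y}$, so $R_X\geq R_Y>0$ and
$\cR(X)=\cL_{F_X}(X)\geq\cL_{F_X}(Y)\geq\cR(Y)$.
\end{proof}

The second lemma verifies that the coefficients \eqref{coeff} describe
$\cR\circ\cR$. Its closed-loop formula is that of \cite[Theorem~3.2]{cf22}.

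\begin{Lemma}\label{lem:two}
Assume \eqref{a1} and let $X\in\mathbb{H}_n$.
\begin{enumerate}
\item[(i)] $X\in\hP$ if and only if $X\in\bP$ and $\cR(X)\in\bP$.
\item[(ii)] If $X$ and $\cR(X)$ lie in $\dom(\cR)$, then $X\in\dom(\hR)$,
$\hR(X)=\cR(\cR(X))$ and $\wh{T}^D_X=\ol{T_X}\,T_{\cR(X)}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The leading $m\times m$ block of $\wh{R}_X$ is $\ol{R_X}$, so $\hP\subseteq\bP$.
Hence in both parts we may assume $X\in\dom(\cR)$ and set $Z:=\cR(X)$. For
$x\in\mathbb{C}^n$ and $u,v\in\mathbb{C}^m$, let
\[
y:=Ax+Bu,\qquad w:=\begin{bmatrix}v\\u+F_Hx\end{bmatrix},
\qquad\text{so that}\quad \wh{A}x+\wh{B}w=\ol{A}y+\ol{B}v .
\]
Using \eqref{cs} at $H$, and then the complex conjugate of \eqref{cs} at $X$, we
get
\begin{align}
\wh{H}[x]+\wh{R}[w]+X[\wh{A}x+\wh{B}w]
&=H[x]+R[u]+\ol{H}[y]+\ol{R}[v]+X[\ol{A}y+\ol{B}v]\notag\\
&=H[x]+R[u]+\ol{Z}[y]+\ol{R_X}[v+\ol{F_X}y].\label{two}
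\end{align}
For $x=0$ this reads $\wh{R}_X[w]=R_Z[u]+\ol{R_X}[v+\ol{F_X}Bu]$. Thus
$\wh{R}_X$ is congruent to $\ol{R_X}\oplus R_Z$, which proves (i) and the first
claim of (ii).

In case (ii), the identities \eqref{hcs} at $X$ and \eqref{cs} at $Z$ turn
\eqref{two} into
\[
\hR(X)[x]+\wh{R}_X[w+\wh{F}_Xx]=\cR(Z)[x]+R_Z[u+F_Zx]+\ol{R_X}[v+\ol{F_X}y].
\]
Fix $x$ and regard both sides as functions of $(u,v)$. The right side is
stationary at $u=-F_Zx$, $v=-\ol{F_X}y$. Since $\wh{R}_X$ is nonsingular, the
left side is stationary only where $w=-\wh{F}_Xx$. At this point we obtain
$\hR(X)[x]=\cR(Z)[x]$ and $\wh{T}^D_Xx=\ol{A}y+\ol{B}v=\ol{T_X}\,T_Zx$.
\end{proof}

The last lemma lets us speak of all Hermitian solutions. It can be skipped if,
as in \cite{cf22}, one considers only solutions in $\bP$ and $\hP$.

\begin{Lemma}\label{lem:sign}
Assume \eqref{a1}. If $\hR_=\cap\hP\neq\emptyset$, then $\hR_=\subseteq\hP$.
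\end{Lemma}
\begin{proof}
Let $X\in\hR_=\cap\hP$ and $Y\in\hR_=$, and choose $z\notin\sigma(\wh{T}^D_Y)$
with $|z|=1$. Given $v\in\mathbb{C}^{2m}$, put $x:=(zI-\wh{T}^D_Y)^{-1}\wh{B}v$
and $w:=v-\wh{F}_Yx$. Then $\wh{A}x+\wh{B}w=zx$, so \eqref{hcs} at $Y$ and at
$X$ gives
\[
\wh{R}_Y[v]=\wh{H}[x]+\wh{R}[w]=\wh{R}_X[w+\wh{F}_Xx]\geq0 .
\]
As $\wh{R}_Y$ is nonsingular, it is positive definite.
\end{proof}

\section{Inheritance properties of the CDARE}\label{sec:inheri}

We begin with the order argument. It uses only Lemma~\ref{lem:mono} and does not
involve the DARE. Let
\[
\mathbb{S}:=\{Y\in\bP\mid Y\leq\cR(Z)\text{ and }Z\leq\cR(Y)
\text{ for some }Z\in\bP\}.
\]
We call such a $Z$ a \emph{partner} of $Y$. By symmetry, a partner also lies in
$\mathbb{S}$.

\begin{Proposition}\label{prop}
If \eqref{ma} holds, then $\mathbb{S}$ has a maximal element $X_M$, and
$X_M=\cR(X_M)$.
\end{Proposition}
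\begin{proof}
Each element of $\cR_\leq\cap\bP$ is its own partner, so
$\mathbb{S}\neq\emptyset$. Hence the closed set
\[
\mathbb{U}:=\{X\in\mathbb{H}_n\mid X\geq Y\text{ for all }Y\in\mathbb{S}\}
\]
is bounded below and contained in $\bP$. If $X\in\mathbb{U}$ and
$Y\in\mathbb{S}$ has partner $Z$, then $X\geq Z$ and so
$\cR(X)\geq\cR(Z)\geq Y$. Thus $\cR(\mathbb{U})\subseteq\mathbb{U}$.

To find a point of $\mathbb{U}$, take $W\in\mathbb{T}$ and $\cL:=\cL_{F_W}$. The
linear part $\Phi(X)=T_W^H\ol{X}T_W$ of $\cL$ satisfies
$\Phi^2(X)=\wh{T}_W^HX\wh{T}_W$, so $\Phi^k\to0$. Therefore $\cL$ has a fixed
point $X_0\in\mathbb{H}_n$, and $\cL^k(X)\to X_0$ for every $X\in\mathbb{H}_n$.
For partners $Y,Z$, Lemma~\ref{lem:mono} gives $Y\leq\cL(Z)$ and $Z\leq\cL(Y)$,
whence
\[
Y\leq\cL^2(Y)\leq\cL^4(Y)\leq\cdots\longrightarrow X_0 .
\]
So $X_0\in\mathbb{U}$.

The sequence $X_{k+1}:=\cR(X_k)$ now stays in $\mathbb{U}$. Since
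$X_1\leq\cL(X_0)=X_0$, it is nonincreasing by Lemma~\ref{lem:mono}. It therefore
converges to some $X_M\in\mathbb{U}\subseteq\bP$, and $X_M=\cR(X_M)$ by
continuity. Being its own partner, $X_M$ also lies in $\mathbb{S}$.
\end{proof}

The inheritance theorem is now a chain of inclusions.

\begin{Theorem}\label{thm:main}
Assume \eqref{a1} and \eqref{ma}. Then the CDARE \eqref{cdare} and the DARE
\eqref{dare} each have a maximal solution, and both are equal to $X_M$. This
matrix is also the maximal element of $\cR_\leq\cap\bP$ and of
$\hR_\leq\cap\hP$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:two}, $\cR_=\subseteq\hR_=$ and $X_M\in\hP$, so
$\hR_=\subseteq\hP$ by Lemma~\ref{lem:sign}. If $Y\in\hR_\leq\cap\hP$, then
Lemma~\ref{lem:two} gives $Y,\cR(Y)\in\bP$ and $Y\leq\cR(\cR(Y))$, so $\cR(Y)$
is a partner of $Y$. Consequently,
\[
X_M\in\cR_=\subseteq\hR_=\subseteq\hR_\leq\cap\hP\subseteq\mathbb{S},
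\qquad X_M\in\cR_\leq\cap\bP\subseteq\mathbb{S}.
\]
Since $X_M$ is the maximal element of $\mathbb{S}$, it is the maximal element of
each of these sets.
\end{proof}

This completes the proof of \cite[Theorem~3.1]{cf22}. Although we have not
followed the closed-loop matrices along the iteration, the properties of the
limiting closed loop recorded in \cite[Theorems~2.1 and~3.2]{cf22} can be
recovered afterwards.

\begin{Theorem}\label{thm:loop}
Assume \eqref{a1} and \eqref{ma}. Then $\wh{T}^D_{X_M}=\wh{T}_{X_M}$ and
$\rho(\wh{T}_{X_M})\leq1$.
\end{Theorem}
\begin{proof}
The equality follows from Lemma~\ref{lem:two}(ii). Suppose that
$p^H\wh{T}^D_{X_M}=\lambda p^H$ with $p\neq0$ and $|\lambda|>1$. For $t>0$ let
$Y:=X_M+tpp^H\in\hP$. With $v:=w+\wh{F}_{X_M}x$, the left side of \eqref{hcs} at
$Y$ equals
\[
X_M[x]+\wh{R}_{X_M}[v]+t|\lambda p^Hx+p^H\wh{B}v|^2
\ \geq\ Y[x]+\wh{R}_{X_M}[v]-\frac{t\,|p^H\wh{B}v|^2}{|\lambda|^2-1},
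\]
where we used $|\lambda a+b|^2\geq|a|^2-|b|^2/(|\lambda|^2-1)$. Since
$\wh{R}_{X_M}>0$, we can choose $t$ so small that the right side is at least
$Y[x]$ for all $x$ and $w$. Taking $w=-\wh{F}_Yx$ gives $\hR(Y)\geq Y$. Then
$Y\leq X_M$ by Theorem~\ref{thm:main}, a contradiction.
\end{proof}

\begin{Remark}
\leavevmode
\begin{enumerate}
\item In the proof of Proposition~\ref{prop}, the iteration may start at any
$X\in\mathbb{H}_n$ with $\cL(X)\leq X$. Indeed, $X\geq\cL^k(X)\to X_0$ gives
$X\in\mathbb{U}$, and $\cR(X)\leq X$. These are the initial matrices used in
\cite{cf22}, and from each of them the iteration decreases to $X_M$.
\item The conditions on $\cR(X)$ in Lemma~\ref{lem:two} are needed. For
$n=m=1$, $A=B=R=1$ and $H=0$, the point $X=-1/2$ lies in $\bP$, but $\cR(X)=-1$
and $\wh{R}_X$ is singular. So the inclusions $\dom(\cR)\subseteq\dom(\hR)$ and
$\bP\subseteq\hP$ asserted in \cite{cf22} fail in general. The inheritance
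theorem is not affected.
\end{enumerate}
\end{Remark}

\section{Concluding remarks}\label{sec:cr}

Under \eqref{a1} and \eqref{ma}, the existence and the inheritance of the
maximal solution rest on two properties of $\cR$ on $\bP$: it preserves order,
and it lies below an order preserving affine operator with a globally attracting
fixed point. The transformed DARE needs no existence theory of its own, because
its solutions lie in the set $\mathbb{S}$, which the iteration for the CDARE
already dominates.

The proofs never invert $R$, so they also cover a singular $R$ satisfying
\eqref{a1} and \eqref{ma}. The assumption $\mathbb{T}\neq\emptyset$ enters only
through one matrix $F$ with $\rho\big(\ol{(A-BF)}(A-BF)\big)<1$. For rates of
convergence and for the accelerated iteration, which we have not considered, we
refer to \cite{cf22}.

\end{document}
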